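# Output-Polynomial Application of Clifford, CNOT+T and Matchgate Circuits to Matrix Product States

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix product states (MPS) and decision diagrams simulate a circuit one gate at a time, and so pay for its largest intermediate state. We ask when it is enough to pay for the first and the last state. We show that a Clifford circuit can be applied exactly to an MPS, up to a global factor, in time polynomial in the input size and the bond dimension of the result. For circuits of $X$, CNOT and phase rotations by a fixed angle $2\pi/m$, the same holds if $m$ is a power of two. Under the exponential time hypothesis (ETH), it holds for no other $m$. We further show that every matchgate circuit can be rewritten so that no intermediate bond dimension exceeds twice the product of the initial and final ones. This gives an output-polynomial algorithm in exact real arithmetic with square roots.

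As an application, equality of Clifford-augmented MPS is decidable in polynomial time. We obtain a data structure that contains all MPS and all stabilizer states and supports nine of the twelve operations on the knowledge compilation map for quantum information. Under ETH, nine is optimal for any data structure in which these states can be constructed efficiently.

## 1 Introduction

Classical simulation and verification of quantum circuits rely on compact representations of quantum states. Vinkhuijzen, Coopmans and Laarman (2024), henceforth VCL, compare several such representations on succinctness, tractability and rapidity. MPS does particularly well on their map, since it supports every gate and every query that they consider.

However, supporting each gate says little about a whole circuit. The bond dimension can grow exponentially halfway through the circuit and then shrink again. The guarantee of Vidal (2003) therefore requires *every* intermediate state to be small. The Gottesman–Knill theorem tolerates large intermediate states, but it requires a stabilizer state as input.

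VCL list repeated application of gates as future work. If cost is measured against the input alone, then already a circuit of CZ gates is intractable, because it can produce a two-dimensional cluster state. Their study of rapidity suggests a better measure: there, a transformation between data structures is charged for the size of its output. We apply this measure to circuits.

> *For which gate sets can a whole circuit be applied in time polynomial in the input and the output, however large the states in between are?*

**Tractability.** In Sec. 3, we show that this is possible on MPS for Clifford circuits and for CNOT+$T$ circuits. Both results carry over to the decision diagrams ADD and $\mathsf{SLDD}_\times$ (QMDD). One might expect the same for every gate set that is easy to simulate, but under ETH this is false. With $X$, CNOT and a fixed phase rotation by $2\pi/m$, it is possible on MPS exactly when $m$ is a power of two.

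**Intermediate states.** In Sec. 4, we prove a structural result for matchgates. Each matchgate circuit has an equivalent circuit that keeps the bond dimension at most $2DD'$ on every input. Here $D$ and $D'$ are the bond dimensions of the input and the output.

**A new data structure.** VCL show that a language containing both graph states and Dicke states must give up fidelity, assuming ETH. Their example LIMDD also gives up Hadamard, swap and local gates. In Sec. 5, we show that these further losses can be avoided while keeping sampling, measurement and equality.

The appendices contain the full proofs.

## 2 Data Structures and Circuit Operations

### 2.1 Data Structures

A state is a nonzero vector $\varphi\in\mathbb C^{2^n}$, not necessarily normalized, with amplitudes $\varphi(x)$ for $x\in\mathbb F_2^n$. We write $\varphi\propto\psi$ if the two states differ by a nonzero factor. A Pauli string is an element of $\{I,X,Y,Z\}^{\otimes n}$.

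An MPS for $\varphi$ consists of matrices with $\varphi(x)=A_1^{x_1}\cdots A_n^{x_n}$. Its bond dimension is the largest side length of these matrices. Let $r_j(\varphi)$ be the rank of $\varphi$, read as a $2^j\times2^{n-j}$ matrix. The least possible bond dimension is
$$r(\varphi)=\max_j r_j(\varphi).$$
Sums, inner products and tensor products of single-qubit operators can be computed or applied on MPS in polynomial time. The same is true of sampling, measurement probabilities and equality (VCL, Sec. 4).

An ADD has one node for each distinct subfunction of $\varphi$ obtained by fixing a prefix of $x$. An $\mathsf{SLDD}_\times$ also merges proportional subfunctions. The qubit order is fixed throughout.

### 2.2 Circuit Operations

Let $R_m=\operatorname{diag}(1,e^{2\pi i/m})$, so that $S=R_4$ and $T=R_8$. Clifford circuits are circuits over $\{H,S,\mathrm{CNOT}\}$. We write
$$\mathcal D_m=\{X,\mathrm{CNOT},R_m\}.$$
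These gates may act on any qubits.

**Definition 1.** Let $\mathcal G$ be a gate set. The operation **Circuit**$(\mathcal G)$ takes a data structure for a state $\varphi$ and a circuit $U$ over $\mathcal G$. It returns a data structure for a state proportional to $U\varphi$.

A deterministic algorithm for this operation is *output-polynomial* if its runtime is polynomial in the input length and in $r(U\varphi)$. For decision diagrams, we replace $r(U\varphi)$ by the number of nodes in the reduced diagram of $U\varphi$.

Except for matchgates, runtimes count bit operations. Numbers are then given exactly in a fixed cyclotomic field $K$ that contains $e^{2\pi i/8}$ and the entries of the gates.

We use ETH in the following equivalent form (Impagliazzo, Paturi and Zane 2001): for some $\delta>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{\delta M})$.

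## 3 Tractability of Whole Circuits

| Gate set | MPS | ADD, $\mathsf{SLDD}_\times$ |
|---|:-:|:-:|
| Clifford | ✓ | ✓ |
| $\mathcal D_m$, $m$ a power of two | ✓ | ✓ |
| $\mathcal D_m$, any other $m$ | ● | ? |
| $\{X,Y,Z,H,T,\mathrm{Swap}\}$ | ✓ | ✓ |
| $\{H,T,\mathrm{CZ}\}$ | ○ | ○ |

*Table 1: Output-polynomial algorithms for* **Circuit**$(\mathcal G)$, *with $m$ fixed. ✓: one exists. ●: none exists unless ETH fails. ○: none exists unless P = NP. ?: left open.*

Table 1 summarizes this section. We begin with Clifford circuits.

**Theorem 1.** *A Clifford circuit can be applied to an MPS in output-polynomial time.*

The algorithm builds no intermediate state. Every Pauli expectation value of $U\varphi$ is, up to sign, a Pauli expectation value of $\varphi$. From a few such values, chosen adaptively, we construct the output one qubit at a time.

The next theorem gives a dichotomy for phase rotations.

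**Theorem 2.** *Fix an integer $m\ge1$.*

*(a) If $m$ is a power of two, then a circuit over $\mathcal D_m$ can be applied to an MPS in output-polynomial time.*

*(b) Suppose that $m$ is not a power of two and that ETH holds. Given an MPS for $\varphi$ and a circuit $U$ over $\mathcal D_m$, of total length $s$, one cannot decide whether $U\varphi\propto\varphi$ in time*
$$2^{o\left((\log s/\log\log s)^2\right)}.$$
*In particular, no output-polynomial algorithm exists.*

*Proof sketch.* For (a), Pauli strings can no longer be moved through the circuit. Instead, we read the Pauli expectation values of $\chi=U\varphi$ from the vectors $y\mapsto\chi(y)\overline{\chi(y+t)}$. These have bond dimension at most $r(\chi)^2$, and they are outputs of circuits over $\mathcal D_{m/2}$. So we can construct them recursively.

For (b), let $N(x)$ count the clauses that $x$ violates in a formula with $M$ clauses. Let $q\approx\sqrt M$ be a power of an odd prime factor of $m$. The circuit applies a phase exactly when $q$ divides $N(x)$. The MPS vanishes exactly when $N(x)$ is a positive multiple of $q$. Both have size $2^{O(\sqrt M\log M)}$, and together they single out $N(x)=0$. ∎

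The circuits in (b) only permute basis states and attach phases. Thus every amplitude of $U\varphi$ is easy to compute, and $U\varphi$ is easy to sample from. The difficulty lies entirely in compiling it to an MPS.

For the gates on the map of VCL, we obtain a complete answer.

**Corollary 3.** *Theorems 1 and 2(a) also hold for ADD and $\mathsf{SLDD}_\times$. Moreover, assume P ≠ NP and let $\mathcal G\subseteq\{X,Y,Z,H,T,\mathrm{CZ},\mathrm{Swap}\}$. On each of MPS, ADD and $\mathsf{SLDD}_\times$,* **Circuit**$(\mathcal G)$ *has an output-polynomial algorithm if and only if $\{H,T,\mathrm{CZ}\}\not\subseteq\mathcal G$.*

The case of CNOT circuits has a classical reading: any invertible $\mathbb F_2$-linear change of variables can be applied to an ordered binary decision diagram in output-polynomial time.

## 4 Intermediate States of Matchgate Circuits

Define the Majorana operators
$$\gamma_{2j-1}=Z_1\cdots Z_{j-1}X_j,\qquad \gamma_{2j}=Z_1\cdots Z_{j-1}Y_j.$$
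An *elementary matchgate* is a gate $\cos\theta\cdot I+\sin\theta\cdot\gamma_i\gamma_{i+1}$. It acts on one qubit or on two neighboring qubits. A *matchgate circuit* is a sequence of such gates. Up to phase, these circuits implement exactly the parity-preserving free-fermion unitaries (Jozsa and Miyake 2008), which include all orbital rotations.

**Theorem 4.** *From an $n$-qubit matchgate circuit $U$ alone, one can compute elementary matchgates $G_1,\dots,G_\ell$, with $\ell\le n(2n-1)$ and $G_\ell\cdots G_1\propto U$, such that*
$$r(G_i\cdots G_1\varphi)\;\le\;2\,r(\varphi)\,r(U\varphi)$$
*for every state $\varphi$ and every $i\le \ell$. Consequently, $U$ can be applied to an MPS with an output-polynomial number of real arithmetic operations, comparisons and square roots.*

The state $\varphi$ need not be a free-fermion state. The new circuit is an ordinary decomposition into Givens rotations, so the content of the theorem is the bound.

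*Proof sketch.* Each cut of each intermediate state corresponds to a subspace of Majorana operators. We order the rotations so that each such subspace is the sum of a subspace belonging to the input and one belonging to the output. We then prove that, up to a factor of two, Schmidt rank is submultiplicative under these sums. The two subspaces need not be orthogonal. ∎

## 5 Combining MPS and Stabilizer States

A *Clifford-augmented MPS* is a pair consisting of a Clifford circuit $F$ and an MPS for a state $\varphi$. It represents $F\varphi$. Such pairs are used in simulation and in ground-state search (Masot-Llima and Garcia-Saez 2024; Qian, Huang and Qin 2024).

On the map of VCL, equality is decided either through a canonical form or through fidelity. Clifford-augmented MPS are not canonical. They contain graph states and Dicke states, so their fidelity is hard under ETH. Theorem 1 provides a third route.

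**Theorem 5.** *Whether two Clifford-augmented MPS represent proportional states is decidable in deterministic polynomial time.*

To retain sampling and measurement, we restrict the circuit. A *framed MPS* is a Clifford-augmented MPS whose circuit is over $\mathcal D_4=\{X,\mathrm{CNOT},S\}$.

Table 2 uses the twelve operations of VCL. **Sample** draws a computational-basis outcome, and **Measure** computes the probability of a given outcome. **Local** applies any gate on a constant number of qubits.

| | Sample, Measure, Equal | Pauli, CZ, T | Hadamard, Swap, Local | Addition, InnerProd, Fidelity | All stabilizer states are small |
|---|:-:|:-:|:-:|:-:|:-:|
| MPS | ✓ | ✓ | ✓ | ✓ | no |
| LIMDD | ✓ | ✓ | ✗ | ✗ | yes |
| Framed MPS | ✓ | ✓ | ✓ | ✗ | yes |

*Table 2: ✓: polynomial time, randomized for* **Sample**. *✗: not in polynomial time, assuming ETH. The first two rows are from VCL.*

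**Theorem 6.** *(a) Framed MPS is strictly more succinct than MPS, and it represents every stabilizer state in polynomial size, up to a factor. It supports the nine operations marked in Table 2.*

*(b) Assume ETH. Consider any language in which graph states and Dicke states can be constructed in polynomial time. It supports neither* **InnerProd** *nor* **Fidelity**, *and it does not support both* **Addition** *and* **Measure**. *Hence it supports at most nine of the twelve operations.*

The claims about **InnerProd** and **Fidelity** in (b) are due to VCL.

## 6 Related work

The closest precedents concern permutations of the variables, that is, circuits of swap gates. Savický and Wegener (1997) reorder a binary decision diagram in time polynomial in input and output. Gurjar et al. (2015) test equality of read-once oblivious algebraic branching programs, which are MPS, in different variable orders. Theorems 1 and 5 extend such results from permutations to the whole Clifford group.

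Our reconstruction routine (Lemma 1) is a variant of the sequential MPS tomography of Cramer et al. (2010), with Pauli strings in place of their disentangling unitaries. Holzäpfel et al. (2017) study reconstruction from recursively chosen product observables, building on Oseledets and Tyrtyshnikov (2010). We use the lemma as a tool, and we prove it because we need an explicit algorithm with bounded bit complexity.

Moving Pauli strings through the circuit is the basis of Clifford-augmented methods. Haug (2026), for example, uses it to sample the Bell distribution of such a state. Quist, Coopmans and Laarman (2026) bound decision diagram sizes in terms of the $T$-count, which our results leave unrestricted. Thanos, Coopmans and Laarman (2023) check whether two Clifford circuits agree on all inputs. Theorem 5 compares their results on two given inputs, which may be far from stabilizer states.

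The phase-polynomial form of CNOT+$T$ circuits is standard (Amy, Maslov and Mosca 2014), and our recursion descends the Clifford hierarchy of Gottesman and Chuang (1999). The proof of Theorem 2(b) tests one integer with two low-degree polynomials in different characteristics. This idea comes from Frankl and Wilson (1981), Barrington, Beigel and Rudich (1994), and Alon (1998).

Fishman and White (2015) use Givens rotations to convert free-fermion states to MPS, and Liu et al. (2024) give another conversion. We know of no earlier bound like Theorem 4 for arbitrary input states.

## 7 Discussion

For Clifford, CNOT+$T$ and matchgate circuits, the cost of exact MPS simulation is governed by the two ends of the circuit. Under ETH, replacing the angle $2\pi/8$ by $2\pi/3$ destroys this property. Single-gate tractability does not detect this difference, since MPS supports both rotations equally well.

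All our results concern exact computation. We make no claim about numerical stability or truncation, and Theorem 2(b) does not rule out approximation. The degree of the polynomial in Theorem 2(a) grows with $m$, which is unavoidable under ETH (App. A.3).

Several questions remain open. We do not know whether Clifford circuits admit a rewriting like that of Theorem 4, or whether Theorem 1 extends to circuits of $T$-depth one. The entry marked ? in Table 1 is also unresolved.

## References

- Aaronson, S.; Gottesman, D. 2004. Improved simulation of stabilizer circuits. *Phys. Rev. A* 70.
- Alon, N. 1998. The Shannon capacity of a union. *Combinatorica* 18.
- Amy, M.; Maslov, D.; Mosca, M. 2014. Polynomial-time T-depth optimization of Clifford+T circuits via matroid partitioning. *IEEE Trans. CAD* 33.
- Barrington, D.; Beigel, R.; Rudich, S. 1994. Representing Boolean functions as polynomials modulo composite numbers. *Comput. Complexity* 4.
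- Cramer, M.; et al. 2010. Efficient quantum state tomography. *Nat. Commun.* 1.
- Dehaene, J.; De Moor, B. 2003. Clifford group, stabilizer states, and linear and quadratic operations over GF(2). *Phys. Rev. A* 68.
- Fishman, M.; White, S. 2015. Compression of correlation matrices and an efficient method for forming matrix product states of fermionic Gaussian states. arXiv:1504.07701.
- Frankl, P.; Wilson, R. 1981. Intersection theorems with geometric consequences. *Combinatorica* 1.
- Gottesman, D.; Chuang, I. 1999. Demonstrating the viability of universal quantum computation using teleportation and single-qubit operations. *Nature* 402.
- Gurjar, R.; Korwar, A.; Saxena, N.; Thierauf, T. 2015. Deterministic identity testing for sum of read-once oblivious arithmetic branching programs. *CCC*.
- Haug, T. 2026. Efficient learning of Clifford-scrambled product states. arXiv:2609.27128.
- Holzäpfel, M.; Cramer, M.; Datta, N.; Plenio, M. 2017. Petz recovery versus matrix reconstruction. arXiv:1709.04538.
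- Impagliazzo, R.; Paturi, R.; Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.
- Jerrum, M.; Meeks, K. 2017. The parameterised complexity of counting even and odd induced subgraphs. *Combinatorica* 37.
- Jozsa, R.; Miyake, A. 2008. Matchgates and classical simulation of quantum circuits. *Proc. R. Soc. A* 464.
- Liu, T.; Wu, Y.-H.; Tu, H.-H.; Xiang, T. 2024. Efficient conversion from fermionic Gaussian states to matrix product states. arXiv:2408.01155.
- Masot-Llima, S.; Garcia-Saez, A. 2024. Stabilizer tensor networks: universal quantum simulator on a basis of stabilizer states. *Phys. Rev. Lett.* 133.
- Oseledets, I.; Tyrtyshnikov, E. 2010. TT-cross approximation for multidimensional arrays. *Linear Algebra Appl.* 432.
- Qian, X.; Huang, J.; Qin, M. 2024. Augmenting density matrix renormalization group with Clifford circuits. *Phys. Rev. Lett.* 133.
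- Quist, A.-J.; Coopmans, T.; Laarman, A. 2026. Exact quantum decision diagrams with scaling guarantees for Clifford+T circuits and beyond. arXiv:2602.17775.
- Savický, P.; Wegener, I. 1997. Efficient algorithms for the transformation between different types of binary decision diagrams. *Acta Informatica* 34.
- Thanos, D.; Coopmans, T.; Laarman, A. 2023. Fast equivalence checking of quantum circuits of Clifford gates. arXiv:2308.01206.
- Vidal, G. 2003. Efficient classical simulation of slightly entangled quantum computations. *Phys. Rev. Lett.* 91.
- Vinkhuijzen, L.; Coopmans, T.; Laarman, A. 2024. A knowledge compilation map for quantum information. arXiv:2401.01322.

## A Proofs of Sec. 3

### A.1 Clifford circuits

Write $K=\mathbb Q(\zeta)$ for a root of unity $\zeta$. A vector $\chi$ has *height at most* $\beta$ if there is a positive integer $h\le2^\beta$ such that, in the power basis of $K$, all entries of $h\chi$ have integer coordinates of absolute value at most $2^\beta$.

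The vector described by an MPS has height polynomial in the length of its description. Each gate from a fixed finite set increases the height by $O(1)$.

**Lemma 1.** *Let $\chi\neq0$ have height at most $\beta$. Suppose that an oracle returns $\langle\chi|P|\chi\rangle$ for any Pauli string $P$. Then one can compute an MPS for a multiple of $\chi$, together with a string on which this MPS has amplitude $1$. The algorithm is deterministic, makes at most $4n\,r(\chi)^2$ queries, and runs in time $\operatorname{poly}(n,r(\chi),\beta)$. It need not know $r(\chi)$.*

*Proof.* Let $\Xi_j$ be $\chi$ read as a $2^j\times2^{n-j}$ matrix. Let $V_j$ be its column space, and let $r_j=\dim V_j$. Note that $V_j\subseteq V_{j-1}\otimes\mathbb C^2$.

We define matrices $B_j$ whose columns form a basis of $V_j$, but never write them out. For a $j$-qubit Pauli string $P$, put $\Gamma_j(P)=B_j^\dagger PB_j$. After step $j$, the algorithm stores:

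1. a set $\mathcal P_j$ of $r_j^2$ Pauli strings, together with their matrices $\Gamma_j(P)$, which form a basis of all $r_j\times r_j$ matrices;
2. a list $J_j$ of $r_j$ row indices on which $B_j$ is the identity matrix.

Initially $B_0=(1)$, and $\mathcal P_0$ and $J_0$ each contain only the empty string.

In step $j$, we have $\Xi_j=(B_{j-1}\otimes I)\Theta$ for a unique matrix $\Theta$ with $2r_{j-1}$ rows. Put $\sigma=\Theta\Theta^\dagger$. For each $P\in\mathcal P_{j-1}$ and $Q\in\{I,X,Y,Z\}$, we query
$$\langle\chi|P\otimes Q\otimes I^{\otimes(n-j)}|\chi\rangle=\operatorname{tr}\big[(\Gamma_{j-1}(P)\otimes Q)\,\sigma\big].$$
The matrices $\Gamma_{j-1}(P)\otimes Q$ form a basis of all $2r_{j-1}\times2r_{j-1}$ matrices. So these $4r_{j-1}^2$ linear equations determine $\sigma$.

The matrices $\sigma$ and $\Theta$ have the same column space. Compute a basis $A_j$ of this space in reduced column echelon form, and define
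$$B_j=(B_{j-1}\otimes I)A_j.$$
The columns of $B_j$ form a basis of $V_j$. Its rows indexed by $J_{j-1}\times\{0,1\}$ form $A_j$, so the pivot rows of $A_j$ give $J_j$. Next, compute
$$\Gamma_j(P\otimes Q)=A_j^\dagger\,(\Gamma_{j-1}(P)\otimes Q)\,A_j$$
for the pairs $P,Q$ above. Since $A_j$ has full column rank, these matrices span all $r_j\times r_j$ matrices. Selecting a basis among them gives $\mathcal P_j$.

At the end, $B_n$ is a single column proportional to $\chi$, with entry $1$ at the string in $J_n$. Splitting the rows of each $A_j$ according to the value of qubit $j$ gives $B_n(x)=A_1^{x_1}\cdots A_n^{x_n}$.

It remains to bound the bit lengths. Let $C$ consist of $r_j$ independent columns of $\Xi_j$, and let $C'$ be its restriction to the rows $J_j$. Then $B_j=C(C')^{-1}$. Hence $B_j$ has height polynomial in $r_j$ and $\beta$, regardless of the earlier steps. The matrix $A_j$ is a submatrix of $B_j$. Each entry of $\Gamma_j(P)$ is a sum of $2^j$ products of entries of $B_j$ and their conjugates, with Pauli phases. Thus all stored numbers have length $\operatorname{poly}(n,r(\chi),\beta)$. Each step applies matrix multiplication and Gaussian elimination to such numbers, which takes polynomial time. ∎

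*Proof of Theorem 1.* Apply Lemma 1 to $\chi=U\varphi$, whose height is polynomial in the input length. For a Pauli string $P$, the operator $U^\dagger PU$ is a signed Pauli string, computable in polynomial time (Aaronson and Gottesman 2004). So each query
$$\langle\chi|P|\chi\rangle=\langle\varphi|U^\dagger PU|\varphi\rangle$$
can be answered from the input MPS. ∎

### A.2 Easy phase rotations

*Proof of Theorem 2(a).* Put $\omega_k=e^{2\pi i/2^k}$. A *parity* is a linear function $\mathbb F_2^n\to\mathbb F_2$, whose values we read as the integers $0$ and $1$. We say that an operator has *level $k$* if it is given in the form
$$U|x\rangle=\lambda\,\omega_k^{f(x)}\,|Lx+b\rangle,\qquad f=\sum_jc_j\ell_j. \tag{1}$$
Here $L$ is invertible over $\mathbb F_2$, the $\ell_j$ are parities, the $c_j$ are integers, and $\lambda\in K$ is a root of unity.

In a circuit over $\mathcal D_{2^k}$, every wire carries $\ell(x)$ or $1-\ell(x)$ for some parity $\ell$. So the circuit can be written in the form (1) in polynomial time, with one term for each rotation.

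We show by induction on $k$ that an MPS for $\chi=U\varphi$, with the correct global factor, can be computed in output-polynomial time. It suffices to answer the queries of Lemma 1 in output-polynomial time. The factor is then restored by evaluating $\chi$, using (1), on the string that the lemma returns.

For $k=0$, the operator $U$ is Clifford up to phase, and we answer queries as in Theorem 1.

Now let $k\ge1$. For any vector $\psi$, define
$$\Delta_t\psi(y)=\psi(y)\,\overline{\psi(y+t)}.$$
If $\psi$ has an MPS with matrices $A_j^{y_j}$, then $\Delta_t\psi$ has one with matrices $A_j^{y_j}\otimes\overline{A_j^{y_j+t_j}}$. In particular, $r(\Delta_t\chi)\le r(\chi)^2$.

Every Pauli string is a known phase times some $X^tZ^z$, and
$$\langle\chi|X^tZ^z|\chi\rangle=\sum_y(-1)^{z\cdot y}\,\Delta_t\chi(y).\tag{2}$$
The right side is an inner product with a product state. So it suffices to construct an MPS for $\Delta_t\chi$.

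Let $u=L^{-1}t$, and let $f_u=\sum_{j:\,\ell_j(u)=1}c_j\ell_j$. The difference $\ell_j(x)-\ell_j(x+u)$ equals $2\ell_j(x)-1$ if $\ell_j(u)=1$, and it equals $0$ otherwise. Therefore $f(x)-f(x+u)=2f_u(x)-f(u)$, and
$$\Delta_t\chi(Lx+b)=\omega_k^{-f(u)}\;\omega_{k-1}^{f_u(x)}\;\Delta_u\varphi(x).$$
Thus $\Delta_t\chi$ arises from $\Delta_u\varphi$ by an operator of level $k-1$.

We build the MPS for $\Delta_u\varphi$ and compute its norm. If the norm is zero, then (2) is zero. Otherwise, the induction hypothesis gives an MPS for $\Delta_t\chi$.

There are at most $4n\,r(\chi)^2$ recursive calls. Each has an input of length polynomial in the original input length, and an output of bond dimension at most $r(\chi)^2$. For fixed $k$, the total time is output-polynomial. ∎

### A.3 Hard phase rotations

**Lemma 2.** *Suppose that* **Circuit**$(\mathcal G)$ *has an output-polynomial algorithm on MPS, ADD or $\mathsf{SLDD}_\times$. Then, given a circuit $U$ over $\mathcal G$ and states $\varphi,\psi$ in that language, one can decide whether $U\varphi\propto\psi$ in polynomial time.*

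*Proof.* Run the algorithm for as long as it could take if the output were as large as the given representation of $\psi$. If it has not stopped by then, reject. Otherwise, test its output for proportionality with $\psi$. ∎

*Proof of Theorem 2(b).* Let $p$ be an odd prime factor of $m$, and put $\omega=e^{2\pi i/p}$. Take a 3-CNF formula with $M\ge1$ clauses on variables $z$. Add one variable $y$, so that $x=(y,z)$ has $n\le3M+1$ bits. Define
$$N(x)=1-y+y\cdot\#\{\text{clauses violated by }z\}.$$
This is an integer polynomial of degree at most $4$, with values in $\{0,\dots,M\}$. It has a zero if and only if the formula is satisfiable. Also, $N(0^n)=1$.

Let $q$ be the least power of $p$ greater than $\sqrt M$. Then $3\le q\le p\sqrt M$.

**The state.** Put
$$\varphi(x)=\prod_{j=1}^{\lfloor M/q\rfloor}\big(N(x)-jq\big).$$
This vanishes exactly when $N(x)$ is a positive multiple of $q$. In particular, $\varphi(0^n)\ne0$. Its multilinear expansion has degree at most $4\sqrt M$, and hence $2^{O(\sqrt M\log M)}$ monomials. Each monomial is a product state, so adding them gives an MPS of size $2^{O(\sqrt M\log M)}$.

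**The circuit.** Put
$$g(x)=\binom{N(x)+q-1}{q-1}.$$
By Lucas' theorem, $g(x)\equiv1\pmod p$ if $q$ divides $N(x)$, and $g(x)\equiv0\pmod p$ otherwise.

The multilinear expansion of $g$ has degree at most $4(q-1)$. Its coefficients are integers, because $g$ takes integer values on the cube. Its constant term is $g(0^n)=q$.

Let $\ell_J$ be the parity of the bits in $J$. For every nonempty set $I$,
$$\prod_{i\in I}x_i=2^{1-|I|}\sum_{\emptyset\ne J\subseteq I}(-1)^{|J|-1}\ell_J(x).\tag{3}$$
Since $2$ is invertible modulo $p$, we obtain
$$g(x)\equiv\sum_{1\le|J|\le4(q-1)}c_J\,\ell_J(x)\pmod p,\qquad 0\le c_J<p.$$
For each $J$, use CNOT gates to compute $\ell_J$ into one qubit of $J$. Apply $R_m$ to that qubit $c_Jm/p$ times, and undo the CNOT gates. The resulting circuit has size $2^{O(\sqrt M\log M)}$ and satisfies $U|x\rangle=\omega^{g(x)}|x\rangle$.

**Correctness.** If $q$ does not divide $N(x)$, then $U$ leaves the amplitude at $x$ unchanged. If $N(x)$ is a positive multiple of $q$, then this amplitude is zero. If $N(x)=0$, then the amplitude is nonzero and is multiplied by $\omega\ne1$. The amplitude at $0^n$ is nonzero and unchanged. Hence $U\varphi\propto\varphi$ if and only if the formula is unsatisfiable.

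**Runtime.** We compute both expansions by multiplying their factors one at a time, with a final division by $(q-1)!$ for $g$. Degrees stay $O(\sqrt M)$, and coefficients have $\operatorname{poly}(M)$ bits. So the construction time and the instance length $s$ are both $2^{O(\sqrt M\log M)}$. It follows that $(\log s/\log\log s)^2=O(M)$.

An algorithm with the stated runtime would therefore decide satisfiability in time $2^{o(M)}$, contradicting ETH. By Lemma 2, there is no output-polynomial algorithm either. ∎

**Remark (the exponent must grow).** Suppose that for $\mathcal D_{2^k}$ one can decide $U\varphi\propto\varphi$ in time $O(s^{d_k})$. Then ETH implies $d_k=\Omega(k/\log k)$.

To see this, let $k\ge8$ and repeat the construction with $p=2$. Let $q$ be the largest power of two with $4q\le k$. Then $g$ has degree at most $k$. By (3), the phase $(-1)^{g(x)}$ has a circuit over $\mathcal D_{2^k}$ of size $M^{O(k)}$. The state $\varphi$ has at most $(eq)^{4M/q}$ monomials. For fixed $k$, satisfiability is thus decided in time $2^{O((d_k+1)M\log k/k)}\operatorname{poly}(M)$, with an absolute constant in the exponent. ETH gives the claim.

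### A.4 Decision diagrams and subsets of the standard gates

*Proof of Corollary 3.* We use two transformations from VCL (App. D). An ADD or $\mathsf{SLDD}_\times$ can be turned in polynomial time into an MPS whose bond dimension is at most its number of nodes. Conversely, an MPS can be turned into either reduced diagram in time polynomial in the MPS and that diagram.

If each $\mathsf{SLDD}_\times$ node is normalized to have first nonzero amplitude $1$, these transformations handle only partial products of MPS matrices, amplitudes, ratios of amplitudes, and inner products of normalized or unnormalized subvectors. All of these have polynomial bit length.

So we convert to MPS, apply the circuit, and convert back. Since $r(U\varphi)$ is at most the size of the output diagram, every output-polynomial algorithm for MPS gives one for both diagrams.

Now consider a subset $\mathcal G$ of the standard gates.

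- If $T\notin\mathcal G$, then the circuit is Clifford.
- If $H\notin\mathcal G$, then each gate is a circuit over $\mathcal D_8$, up to phase. For CZ, use $(-1)^{x_1x_2}=i^{\,x_1+x_2-(x_1\oplus x_2)}$.
- If $\mathrm{CZ}\notin\mathcal G$, then the circuit equals a tensor product of single-qubit gates followed by a permutation of the qubits. We apply the former directly and the latter by Theorem 1.

Finally, $H$, $T$ and CZ implement $X$, $Z$, CNOT and Toffoli exactly. Given a formula $\Phi(z)$, they therefore implement the phase $(-1)^{y\wedge\Phi(z)}$ with clean ancillas. Consider the product state that is $|+\rangle$ on $y,z$ and $|0\rangle$ on the ancillas. The circuit maps this state to a multiple of itself if and only if $\Phi$ is unsatisfiable. By Lemma 2, an output-polynomial algorithm would give P = NP. ∎

## B Proofs of Sec. 4

### B.1 A rank inequality

For $v\in\mathbb R^{2n}$, put $\gamma(v)=\sum_iv_i\gamma_i$. Then
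$$\gamma(v)\gamma(v')+\gamma(v')\gamma(v)=2\langle v,v'\rangle I.\tag{4}$$
For a subspace $V\subseteq\mathbb R^{2n}$, let $\mathcal A(V)$ be the complex algebra generated by $I$ and the operators $\gamma(v)$ with $v\in V$. Fix a state $\varphi$ and define
$$d(V)=\dim\mathcal A(V)\varphi.$$

We use the following standard facts (Jozsa and Miyake 2008). A matchgate circuit $W$ satisfies $W^\dagger\gamma_iW=\gamma(f_i)$ for a positively oriented orthonormal basis $f_1,\dots,f_{2n}$. We call this the *basis of* $W$. Every such basis occurs, and it determines $W$ up to phase. Appending the gate $\cos\theta\cdot I+\sin\theta\cdot\gamma_i\gamma_{i+1}$ rotates $f_i$ and $f_{i+1}$ by $2\theta$ in their plane.

The operators $\gamma_1,\dots,\gamma_{2j}$ generate all operators on the first $j$ qubits. Hence
$$d\big(\operatorname{span}(f_1,\dots,f_{2j})\big)=2^j\,r_j(W\varphi).\tag{5}$$

**Lemma 3.** *Let $\Omega$ be a finite-dimensional subspace of a module over $\mathcal A(V+V')$. Then*
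$$\dim\mathcal A(V+V')\Omega\;\le\;\dim\mathcal A(V)\Omega\cdot\dim\mathcal A(V')\Omega.$$

*Proof.* We first treat the case where $\Omega$ is spanned by one vector $w$, by counting standard monomials.

Fix ordered bases of $V$ and $V'$. For a subset $I$ of the first basis, let $\alpha_I$ be the ordered product of the $\gamma(v)$ with $v\in I$. Define $\beta_J$ in the same way for the second basis.

The vectors $\alpha_Iw$ span $\mathcal A(V)w$. Select a basis among them greedily, in order of nondecreasing $|I|$, and call the selected sets *standard*. Then every $\alpha_Iw$ is a combination of vectors $\alpha_{I'}w$ with $I'$ standard and $|I'|\le|I|$. Define standard sets $J$ likewise.

Let $N_e$ be the span of all vectors obtained from $w$ by applying at most $e$ operators $\gamma(v)$ with $v\in V+V'$. Put $N_{-1}=0$. Consider a product of $e$ such operators applied to $w$, modulo $N_{e-1}$. By (4), permuting the factors changes only its sign, and it vanishes if a factor is repeated. So $N_e/N_{e-1}$ is spanned by the vectors $\alpha_I\beta_Jw$ with $|I|+|J|=e$.

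Expand $\beta_Jw$ in standard sets. Terms with smaller sets fall into $N_{e-1}$, so it suffices to use standard $J$. Next,
$$\alpha_I\beta_Jw\equiv\pm\beta_J\alpha_Iw\pmod{N_{e-1}}.$$
Expanding $\alpha_Iw$ in the same way, which leaves $J$ unchanged, shows that it suffices to use standard $I$ as well.

Thus $\dim N_e/N_{e-1}$ is at most the number of standard pairs $(I,J)$ with $|I|+|J|=e$. Summing over $e$ proves this case.

In general, take a basis $w_1,\dots,w_h$ of $\Omega$, and let $\Omega_i=\operatorname{span}(w_1,\dots,w_i)$. Put
$$a_i=\dim\frac{\mathcal A(V)\Omega_i}{\mathcal A(V)\Omega_{i-1}},\qquad b_i=\dim\frac{\mathcal A(V')\Omega_i}{\mathcal A(V')\Omega_{i-1}}.$$
The module $\mathcal A(V+V')\Omega_i/\mathcal A(V+V')\Omega_{i-1}$ is generated by the class $\bar w_i$ of $w_i$. In this module, $\dim\mathcal A(V)\bar w_i\le a_i$ and $\dim\mathcal A(V')\bar w_i\le b_i$. By the first case, it has dimension at most $a_ib_i$. The lemma follows from $\sum_ia_ib_i\le(\sum_ia_i)(\sum_ib_i)$. ∎

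**Lemma 4.** *If $c=\dim(V\cap V')$, then*
$$d(V+V')\le2^{-\lfloor c/2\rfloor}\,d(V)\,d(V').$$

*Proof.* Put $\mu=\lfloor c/2\rfloor$, and choose a subspace $E\subseteq V\cap V'$ of dimension $2\mu$. We may apply a matchgate circuit to $\varphi$ and rotate all subspaces accordingly. So assume that $E$ is spanned by the first $2\mu$ coordinate vectors.

Then $\mathcal A(E)$ consists of all operators on the first $\mu$ qubits. For $v\perp E$, we have $\gamma(v)=Z^{\otimes\mu}\otimes\tilde\gamma(v)$, where $\tilde\gamma$ denotes the Majorana operators of the remaining qubits. Write $\tilde{\mathcal A}$ for the algebras that these generate. Put
$$\Omega=\operatorname{span}\{(\langle x|\otimes I)\varphi:x\in\mathbb F_2^\mu\}.$$
For every subspace $Q\perp E$, we get
$$\mathcal A(E+Q)\varphi=\mathbb C^{2^\mu}\otimes\tilde{\mathcal A}(Q)\Omega,\qquad\text{so}\qquad d(E+Q)=2^\mu\dim\tilde{\mathcal A}(Q)\Omega.$$
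Write $V=E+Q$ and $V'=E+Q'$ with $Q,Q'\perp E$. Lemma 3, applied to $Q$ and $Q'$, gives
$$d(V+V')\le2^\mu\cdot2^{-\mu}d(V)\cdot2^{-\mu}d(V').\qquad∎$$

### B.2 The rewritten circuit

*Proof of Theorem 4.* Let $u_1,\dots,u_{2n}$ be the basis of $U$. Let $E_a$ be the span of the first $a$ coordinate vectors, and let $E'_b=\operatorname{span}(u_1,\dots,u_b)$. By (5) and the monotonicity of $d$,
$$d(E_a)\le2^{\lceil a/2\rceil}r(\varphi),\qquad d(E'_b)\le2^{\lceil b/2\rceil}r(U\varphi).\tag{6}$$

**Construction.** Start from the empty circuit, and write $f_1,\dots,f_{2n}$ for the basis of the current circuit. We perform sweeps $k=1,\dots,2n-1$. Before sweep $k$, we have $f_i=u_i$ for all $i<k$. Let $h\ge k$ be the largest index with $\langle u_k,f_h\rangle\ne0$.

If $h=k$, then $f_k=\pm u_k$. If necessary, we correct the sign by rotating $f_k,f_{k+1}$ through $\pi$.

If $h>k$, then for $i=h-1,h-2,\dots,k$ we rotate $f_i,f_{i+1}$ so that $f_i$ becomes the normalized projection of $u_k$ onto their plane. After this rotation, $u_k$ lies in $\operatorname{span}(f_k,\dots,f_i)$ and has a positive coefficient on $f_i$. So the next projection is again nonzero, and the sweep ends with $f_k=u_k$.

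After the last sweep, orientation forces $f_{2n}=u_{2n}$. Hence the circuit equals $U$ up to phase. Sweep $k$ uses at most $2n-k$ gates, for a total of at most $n(2n-1)$.

**Invariant.** Put $F_i=\operatorname{span}(f_1,\dots,f_i)$. We claim that throughout sweep $k$, each $F_i$ has the form $E_a+E'_b$ with $b\le k$.

Initially, $F_i=E_i+E'_0$. A sign correction changes none of the $F_i$. Any other rotation of $f_i,f_{i+1}$ changes only $F_i$, which becomes $F_{i-1}+\mathbb Ru_k$. At that moment, $F_{i-1}$ has not changed since the sweep began, and it contains $E'_{k-1}$. So $F_{i-1}=E_a+E'_{k-1}$ for some $a$, and the new $F_i$ is $E_a+E'_k$. This proves the claim.

**Bond dimension.** Let $W$ be any prefix of the circuit, and fix a cut $j$. Write $F_{2j}=E_a+E'_b$, and let $c=\dim(E_a\cap E'_b)$. Then $a+b-c=2j$. By (5), Lemma 4 and (6),
$$2^j\,r_j(W\varphi)\le2^{\lceil a/2\rceil+\lceil b/2\rceil-\lfloor c/2\rfloor}\;r(\varphi)\,r(U\varphi).$$
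Either none or two of $a,b,c$ are odd. So the exponent on the right is at most $j+1$, which proves the bound.

**Algorithm.** The rotations and their half-angles can be computed with arithmetic operations, comparisons and square roots. Apply the gates to the MPS one at a time. After each gate, restore minimal bond dimensions by the usual two sweeps of rank factorizations. All matrices then have size polynomial in the input and in $r(U\varphi)$. ∎

## C Proofs of Sec. 5

*Proof of Theorem 5.* We have $F\varphi\propto F'\psi$ if and only if $(F')^{-1}F\varphi\propto\psi$. Since $(F')^{-1}F$ is a Clifford circuit, Theorem 1 and Lemma 2 apply. ∎

*Proof of Theorem 6(a).* **Succinctness.** The empty circuit gives every MPS. Up to a factor, every stabilizer state is a uniform superposition over an affine subspace, with phases produced by $S$ and CZ gates (Dehaene and De Moor 2003). It is therefore proportional to $F(|+\rangle^{\otimes k}|0\rangle^{\otimes(n-k)})$ for a circuit $F$ over $\mathcal D_4$ with $O(n^2)$ gates. Two-dimensional cluster states have no polynomial-size MPS (VCL, Sec. 3), so the relation is strict.

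**Queries.** The circuit $F$ maps $|x\rangle$ to a phase times $|Lx+b\rangle$. For **Sample**, we sample $x$ from $\varphi$ and return $Lx+b$. For **Measure**, the probability of $y$ in $F\varphi$ is the probability of $L^{-1}(y+b)$ in $\varphi$. **Equal** is Theorem 5.

**Gates.** A $k$-local gate $G$ is a linear combination of at most $4^k$ Pauli strings, and so is $F^\dagger GF$. We have
$$GF\varphi=F\,(F^\dagger GF\varphi).$$
The vector in parentheses is a sum of at most $4^k$ MPS, each with the same bond dimension as the input. For constant $k$, it can be constructed in polynomial time. This gives **Local**, and with it the other five gate operations. ∎

*Proof of Theorem 6(b).* For a graph on $n$ vertices, let $e(x)$ be the number of edges induced by the vertex set $x$. Its graph state and the Dicke state of weight $k\ge1$ are, without normalization,
$$\varphi=\sum_x(-1)^{e(x)}|x\rangle,\qquad\psi=\sum_{|x|=k}|x\rangle.$$
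The number of $k$-vertex induced subgraphs with an even number of edges is $\frac12\big(\binom nk+\langle\varphi|\psi\rangle\big)$. Under ETH, this number cannot be computed in polynomial time (Jerrum and Meeks 2017). VCL (App. C) conclude that $\langle\varphi|\psi\rangle$ cannot be computed in polynomial time, and they prove the same for its absolute value. This rules out **InnerProd** and **Fidelity**.

Now suppose that the language supports **Addition** and **Measure**. The probability of the outcome $0^n$ in $\varphi+\psi$ is
$$\frac1{2^n+\binom nk+2\langle\varphi|\psi\rangle}.$$
One addition and one probability query would therefore give $\langle\varphi|\psi\rangle$ in polynomial time, contradicting ETH. ∎
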